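# Tail-Adaptive Rates for Sample Average Approximation of Stochastic Dominance Constrained Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the Sample Average Approximation (SAA) method recovers the feasible set of a program with multivariate second-order stochastic dominance constraints. For a compact decision set, a Lipschitz outcome mapping and data with exponential moments, Hu, Homem-de-Mello and Mehrotra proved exponential convergence with one tolerance common to all constraints. Under the same assumptions and i.i.d. sampling, we prove a bound whose tolerance shrinks with the probability level of the constraint. It holds for all levels, weights and decisions at once, and the number of criteria enters only through the Euclidean scale of the data. For bounded data of unit scale and $n$ decision variables, a sample of size $O\big((n+\log(1/\alpha)+\log(1/\beta))/(\alpha\delta^2)\big)$ determines all tail means at levels of at least $\alpha$ to accuracy $\delta\le1$, with confidence $1-\beta$. For small $\delta$ and $\beta$, no estimator of the feasible set improves on this order when the decision set is a ball and there are at least $\alpha^{-1/2}$ criteria.

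**Key Words:** Stochastic Dominance, Sample Average Approximation, Conditional Value-at-Risk, Generic Chaining, Sample Complexity

## 1 Introduction

A random gain dominates a benchmark in second order when no risk-averse decision maker prefers the benchmark. Dentcheva and Ruszczyński (2003, 2009) made this relation a constraint in optimization models, first for scalar outcomes and then for vectors. Hu, Homem-de-Mello and Mehrotra (2012) compare an outcome $H(z,X)\in\mathbb R^m$ with a benchmark $Y\in\mathbb R^m$ through a convex set of weights $\mathcal C\subseteq\mathbb R^m_+$. Their model restricts the decision $z\in Z\subset\mathbb R^n$ by

$$E\big[(\eta-v^TH(z,X))_+-(\eta-v^TY)_+\big]\le\iota\qquad\text{for all }(\eta,v)\in\mathcal A\times\widetilde{\mathcal C}.\tag{1.1}$$

Here $\widetilde{\mathcal C}=\{v\in\mathrm{cl}(\mathrm{cone}\,\mathcal C):\|v\|_1\le1\}$, $\mathcal A$ is an interval, and $\iota$ is a relaxation constant.

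Let $S^\epsilon$ be the feasible set with $\iota+\epsilon$ in place of $\iota$, and let $S_N^0$ be the feasible set computed from $N$ samples. Extending work of Wang and Ahmed (2008), Hu et al. show that

$$P(S^{-\epsilon}\subseteq S_N^0\subseteq S^\epsilon)\ge1-K_\epsilon\exp\Big(-\frac{N\tau^2}{12\sigma_0^2}\Big).\tag{1.2}$$

This is Theorem 3.2 of their 2010 manuscript. The number $\tau\in(0,2\epsilon)$ is unspecified, $\sigma_0^2$ is at least the largest variance of the integrand, and $K_\epsilon$ grows at least like $\epsilon^{-(m+n+1)}$.

A common tolerance says little about the lower tail, which is what the constraint is meant to protect. Dominance compares the means of the worst $\alpha$-fractions of two distributions, known as conditional values-at-risk (CVaR), for every $\alpha$ (Ogryczak and Ruszczyński, 2002; Noyan and Rudolf, 2013). An error $\epsilon$ in (1.1) permits an error $\epsilon/\alpha$ in such a mean. Accuracy $\delta$ therefore calls for at least order $(\alpha\delta)^{-2}$ samples in (1.2).

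One line of later work sharpens the uniform error. Dentcheva and Römisch (2013) prove stability and limit theorems, and Light (2026) gives finite-sample guarantees for relaxed dominance between two fixed distributions. Oliveira and Thompson (2023) treat expected-value constraints by generic chaining, allowing heavier tails than we do. Chaining over $(z,\eta,v)$ retains the complexity of the weight set, which is of order $m$ for weights of unit Euclidean length. Contraction arguments can remove that term (Chu and Raginsky, 2023; Boedihardjo, 2024). They do not see the level $\alpha$, however, and again lead to $(\alpha\delta)^{-2}$, as in Lee et al. (2020).

A second line captures the level. For one bounded variable, order $1/(\alpha\delta^2)$ samples suffice (Brown, 2007; Wang and Gao, 2010). A union bound over a net of decisions and weights multiplies this by $(m+n)\log(1/\delta)$. Mhammedi et al. (2020) obtain the same dependence on $\alpha$ for randomized decisions. Localization through covering numbers in the maximum norm (Zhang, 2002; Srebro et al., 2010) avoids the dimension but loses powers of $\log N$. The closest result we know without that loss is due to Larsen and Schalburg (2025). It concerns classification by halfspaces at a given margin, whereas the integrand in (1.1) involves all margins and depends nonlinearly on $z$.

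In this paper we obtain the correct dependence on the level with no factor that grows with $m$ or $N$. The main tool is a bound for random signed sums of positive parts when few of the terms are nonzero (Lemma A.3). Section 2 sets up the problem, Section 3 states the main theorem and compares it with (1.2), and Section 4 gives the lower bound. The main theorem is proved in Appendix A.

## 2 Notation, Assumptions and Basic Propositions

Norms without a subscript are Euclidean. The letters $C$ and $c$ denote positive universal constants that may change from line to line. The pairs $(X^j,Y^j)$, $j=1,\dots,N$, are independent copies of $(X,Y)$. Put

$$G(z,\eta,v,X,Y):=(\eta-v^TH(z,X))_+-(\eta-v^TY)_+-\iota,$$

and let $g$ and $g_N$ be its expectation and sample average. Thus $S^\epsilon$ and $S_N^\epsilon$ consist of the $z\in Z$ with $g\le\epsilon$ and $g_N\le\epsilon$, respectively, on $\mathcal A\times\widetilde{\mathcal C}$. We allow $\iota=0$ and $\mathcal A=\mathbb R$. Write $\lambda(\alpha):=\log(e/\alpha)$ for $\alpha\in(0,1]$.

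We work under three assumptions.

**(A1)** $Z$ is compact, with diameter $D>0$.

**(A2)** Almost surely, $\|H(z,X)-H(z',X)\|\le\Pi(X)\|z-z'\|$ for all $z,z'\in Z$.

**(A3)** There are $b>0$, $\theta\in[0,1]$ and $h_0,y_0\in\mathbb R^m$ such that both variables

$$\Psi_H:=\max\Big\{D\,\Pi(X),\ \sup_{z\in Z}\|H(z,X)-h_0\|\Big\},\qquad\Psi_Y:=\|Y-y_0\|$$

satisfy $P(\Psi>b\lambda(u)^\theta)\le u$ for all $u\in(0,1]$.

The values $\theta=0,\frac12,1$ correspond to bounded, sub-Gaussian and subexponential data. We measure the size of $Z$ by

$$\kappa:=1+D^{-2}\Big(E\sup_{z\in Z}\gamma^Tz\Big)^2,$$

where $\gamma$ is a standard Gaussian vector. Always $\kappa\le n+1$, and $\kappa\le C\log n$ for the standard simplex.

For an integrable variable $W$, let $\phi(\eta;W):=E(\eta-W)_+$. The Lorenz function $L(\alpha;W)$ is the integral of the quantile function over $[0,\alpha]$, and $\mathrm{CVaR}_\alpha(W):=L(\alpha;W)/\alpha$. The empirical versions are $\phi_N$ and $L_N$. Ogryczak and Ruszczyński (2002) show that

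$$L(\alpha;W)=\sup_{\eta\in\mathbb R}\{\alpha\eta-\phi(\eta;W)\},\qquad\phi(\eta;W)=\max_{\alpha\in[0,1]}\{\alpha\eta-L(\alpha;W)\}.\tag{2.1}$$

For a tolerance *function* $\epsilon:[0,1]\to\mathbb R$, define

$$S[\epsilon]:=\big\{z\in Z:\ L(\alpha;v^TY)-L(\alpha;v^TH(z,X))\le\iota+\|v\|\epsilon(\alpha),\ \ \alpha\in[0,1],\ v\in\widetilde{\mathcal C}\big\}.$$

Call $\mathcal A$ *full* if it contains the support of $v^TY$ for every $v\in\widetilde{\mathcal C}$.

**Proposition 2.1**

*(1) Suppose (A1) and (A2) hold. If $\Pi(X)$ and $\|H(z_0,X)\|+\|Y\|$, for some $z_0\in Z$, have finite moment generating functions near zero, then (A3) holds with $\theta=1$. In particular, (A3) follows from the assumptions under which Hu et al. prove (1.2).*

*(2) If $\mathcal A$ is full and $\epsilon\in\mathbb R$, then $z\in S^\epsilon$ if and only if*

$$L(\alpha;v^TY)-L(\alpha;v^TH(z,X))\le\iota+\epsilon\qquad\text{for all }\alpha\in[0,1],\ v\in\widetilde{\mathcal C}.$$

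*The same holds almost surely for $S_N^\epsilon$ and $L_N$.*

**Proof:** (1) Take $h_0=y_0=0$. Since $\Psi_H\le D\Pi(X)+\|H(z_0,X)\|$, both variables satisfy $Ee^{\Psi/b}\le e$ for large $b$. Markov's inequality gives (A3).

(2) As functions of $\eta$, both $g$ and $g_N$ are nondecreasing to the left of $\mathcal A$ and nonincreasing to its right. We may therefore take $\mathcal A=\mathbb R$ and apply (2.1). □

The next proposition is a local stability property of the transform (2.1).

**Proposition 2.2** *Let $W$ and $\widetilde W$ take finitely many values, and put $F(\eta):=P(W<\eta)$. Suppose that, for some $a\in(0,1]$ and $\epsilon\ge0$,*

$$|\phi(\eta;\widetilde W)-\phi(\eta;W)|\le\epsilon\sqrt{\max\{a,F(\eta)\}}\qquad\text{for all }\eta.$$

*Then $|L(\alpha;\widetilde W)-L(\alpha;W)|\le16\epsilon\sqrt a$ for all $\alpha\in[0,a]$.*

**Proof:** Abbreviate the four functions by $\phi,\widetilde\phi,L,\widetilde L$, and fix $\alpha\in(0,a]$. The left derivative of $\phi$ is $F$. Hence a maximizer $\eta$ for $L(\alpha)$ in (2.1) has $F(\eta)\le a$, which gives $\widetilde L(\alpha)\ge L(\alpha)-\epsilon\sqrt a$.

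Let $\widetilde\eta$ be a maximizer for $\widetilde L(\alpha)$. To its left, the slope of $\widetilde\phi$ is at most $a$. For $i\ge1$ put $\eta_i:=\sup\{\eta:F(\eta)\le2^ia\}$, which is infinite for large $i$. On $[\eta_i,\eta_{i+1}]\cap(-\infty,\widetilde\eta]$, the function $\phi-\widetilde\phi$ increases at rate at least $2^{i-1}a$ and has absolute value at most $\epsilon\sqrt{2^{i+1}a}$. This interval therefore has length at most $2^{(5-i)/2}\epsilon/\sqrt a$.

Summing over $i$ shows that $\eta':=\min\{\widetilde\eta,\eta_1\}$ is within $14\epsilon/\sqrt a$ of $\widetilde\eta$. Since $\widetilde\phi$ is nondecreasing and $F(\eta')\le2a$,

$$\widetilde L(\alpha)\le\alpha\eta'-\widetilde\phi(\eta')+14\epsilon\sqrt a\le L(\alpha)+(14+\sqrt2)\epsilon\sqrt a.\qquad\square$$

## 3 Rate of Convergence Analysis Across Tail Levels

We first state the main result. Its proof is deferred to Appendix A.

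**Theorem 3.1** *There is a universal constant $C_0$ with the following property. Suppose (A1)–(A3) hold and $1\le t\le N$. For $\alpha\in[0,1]$ put $\bar\alpha:=\max\{\alpha,t/N\}$ and*

$$\epsilon_N(\alpha):=C_0\,b\,\lambda(\bar\alpha)^\theta\sqrt{\frac{\bar\alpha\,(\kappa+\lambda(\bar\alpha)+t)}{N}}.\tag{3.1}$$

*With probability at least $1-e^{-t}$,*

$$\big|(L_N-L)(\alpha;v^TH(z,X))\big|+\big|(L_N-L)(\alpha;v^TY)\big|\le\|v\|\,\epsilon_N(\alpha)\tag{3.2}$$

*for all $z\in Z$, $v\in\mathbb R^m$ and $\alpha\in[0,1]$. Consequently, if $\mathcal A$ is full,*

$$P\big(S[-\epsilon_N]\subseteq S_N^0\subseteq S[\epsilon_N]\big)\ge1-e^{-t}.\tag{3.3}$$

For bounded data and fixed $t$, a common tolerance of order $b\sqrt{\kappa/N}$ is informative about tail means only when $\alpha\gg\sqrt{\kappa/N}$. The tolerance (3.1) is informative as soon as $\alpha\gg(\kappa+\log N)/N$.

Passing from thresholds to levels is essential. Let $Y$ be uniform on the negatives of the $m$ coordinate vectors, and let $v$ be the normalized indicator of the sampled coordinates. Then $\phi_N(0;v^TY)\ge N^{-1/2}$, while $\phi(0;v^TY)$ and $P(v^TY<0)$ tend to zero as $m\to\infty$. Thus a small tail probability at a fixed threshold does not reduce the error there.

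Keeping only the largest tolerance already improves (1.2).

**Corollary 3.1** *Suppose (A1)–(A3) hold, and let $\mathcal A$ be any interval.*

*(1) If $0<\epsilon\le b$, $\beta\in(0,1)$ and $N\ge Cb^2(\kappa+\log(1/\beta))/\epsilon^2$, then $P(S^{-\epsilon}\subseteq S_N^0\subseteq S^\epsilon)\ge1-\beta$.*

*(2) Suppose $\sigma^2:=\sup_{Z\times\mathcal A\times\widetilde{\mathcal C}}\mathrm{Var}[G]>0$. There is $\epsilon_0>0$, depending only on $\sigma$ and $b$, such that for all $\epsilon\in(0,\epsilon_0]$ and $N\ge1$,*

$$P(S^{-\epsilon}\subseteq S_N^0\subseteq S^\epsilon)\ge1-2\exp\Big(\frac{Cb^2\kappa}{\sigma^2}-\frac{2N\epsilon^2}{5\sigma^2}\Big).\tag{3.4}$$

**Proof:** Let $\Delta_N$ be the supremum of $|g_N-g|$ over $Z\times\mathcal A\times\widetilde{\mathcal C}$. Both inclusions hold when $\Delta_N\le\epsilon$.

(1) By (2.1), $\sup_\eta|\phi_N-\phi|\le\sup_\alpha|L_N-L|$. Since $\alpha\lambda(\alpha)^3$ is bounded, (3.2) gives

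$$P\big(\Delta_N>Cb\sqrt{(\kappa+t)/N}\big)\le e^{-t},\qquad1\le t\le N.\tag{3.5}$$

Take $t=\log(e/\beta)$.

(2) We have $|G-g|\le\Psi^*:=\Psi_H+\Psi_Y+E\Psi_H+E\Psi_Y$, and $Ee^{\Psi^*/b'}\le2$ for some $b'=Cb$. Integrate (3.5), bounding the contribution of its exceptional event at $t=N$ by the Cauchy–Schwarz inequality. This gives $E\Delta_N\le Cb\sqrt{\kappa/N}$.

Fix $x>0$ and put $B:=2b'\log(e+1/x)$. Then $E[e^{\Psi^*/(2b')}1_{\{\Psi^*>B\}}]\le2x$. Hence $\Psi^*1_{\{\Psi^*>B\}}$ has mean at most $4b'x$. By the exponential Markov inequality, its sample mean is at most $6b'x$ with probability at least $1-e^{-Nx}$.

Let $\Delta'$ be the uniform sampling error of the functions $(G-g)1_{\{\Psi^*\le B\}}$, so that $E\Delta'\le E\Delta_N+8b'x$. For a separable class of centered functions bounded by $2B$ with variances at most $\sigma^2$, the inequality of Bousquet (2002) gives

$$P\big(\Delta'>2E\Delta'+\sigma\sqrt{2x}+4Bx\big)\le e^{-Nx}.$$

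Thus, with probability at least $1-2e^{-Nx}$,

$$\Delta_N\le Cb\sqrt{\kappa/N}+\sigma\sqrt{2x}+Cbx\log(e+1/x).$$

Take $x=2\epsilon^2/(5\sigma^2)$. The second term is below $0.9\epsilon$, and the third is below $0.05\epsilon$ for small $\epsilon_0$. If the first term is at most $0.05\epsilon$, we are done. Otherwise $Nx\le Cb^2\kappa/\sigma^2$ and (3.4) is trivial. □

The rate in (1.2) is less than $\epsilon^2/(3\sigma^2)$, and its prefactor diverges as $\epsilon\downarrow0$. So (3.4) is the stronger bound for every fixed instance, all sufficiently small $\epsilon$ and all $N$. For larger $\epsilon$ the two need not be ordered, since $b$ may be much larger than $\sigma$.

A uniform bound of this kind can also be assembled from the chaining and contraction results cited in Section 1. The next corollary uses the dependence on the level. Fix $\alpha_0\in(0,1]$, and let

$$T^\delta:=\big\{z\in Z:\ \mathrm{CVaR}_\alpha(v^TH(z,X))\ge\mathrm{CVaR}_\alpha(v^TY)-\delta\|v\|,\ \ \alpha\in[\alpha_0,1],\ v\in\widetilde{\mathcal C}\big\}.$$

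Let $T_N^\delta$ be its empirical version. These sets involve no relaxation constant.

**Corollary 3.2** *Suppose (A1)–(A3) hold, $0<\delta\le b$ and $\beta\in(0,1)$. Then $P(T^{-\delta}\subseteq T_N^0\subseteq T^\delta)\ge1-\beta$ whenever*

$$N\ge C\,b^2\lambda(\alpha_0)^{2\theta}\,\frac{\kappa+\log(1/\alpha_0)+\log(1/\beta)}{\alpha_0\delta^2}.\tag{3.6}$$

**Proof:** Take $t=\log(e/\beta)$. Then (3.6) gives $t/N\le\alpha_0$ and $\epsilon_N(\alpha_0)\le\alpha_0\delta$. Since $\epsilon_N(\alpha)/\alpha$ is nonincreasing on $[\alpha_0,1]$, the claim follows from (3.2). □

## 4 Lower Bounds on the Sample Size

We now show that the rates above cannot be improved by replacing SAA with another method. The construction attaches the convex bump functions of Feldman (2016) to rare events, one event for each criterion used.

**Theorem 4.1** *Let $Z$ be the unit ball of $\mathbb R^n$ and $\mathcal C=\mathbb R^m_+$. Fix $b>0$, $\theta\in[0,1]$, $\alpha_0\in(0,1]$, $0<\delta\le b/40$ and $0<\beta\le1/4$. There are a mapping $H$, with components concave in $z$, and finitely many laws of $(X,Y)$ satisfying (A1)–(A3) with these $b$ and $\theta$, such that the following holds. If a set $\widehat S$ computed from $N$ samples satisfies $P(T^{-\delta}\subseteq\widehat S\subseteq T^\delta)\ge1-\beta$ under each law, then*

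$$N\ge c\,b^2\lambda(\alpha_0)^{2\theta}\,\frac{n+\log\min\{m,1/\alpha_0\}+\log(1/\beta)}{\alpha_0\delta^2}.\tag{4.1}$$

**Proof:** Let $\mathcal U$ be a maximal set of unit vectors with pairwise inner products at most $1/2$. The caps $\{z:u^Tz>1/2\}$, $u\in\mathcal U$, cover the sphere. Each has normalized measure at most $e^{-n/8}$, so $|\mathcal U|\ge e^{n/8}$. Put

$$m':=\min\{m,\lfloor\alpha_0^{-1/2}\rfloor\},\qquad B:=b\lambda(\alpha_0)^\theta/8,\qquad\rho:=5\delta/B\le1.$$

Let $X=(I,(x_u)_{u\in\mathcal U})$, with $I\in\{0,\dots,m'\}$ and $x_u\in\{0,1\}$. Writing $\mathbf e_i$ for the coordinate vectors and $\mathbf e_0:=0$, define

$$H(z,X):=-B\,\mathbf e_I\max_{u\in\mathcal U}x_u(2u^Tz-1)_+.$$

Its components are concave, and $H(u,X)=-Bx_u\mathbf e_I$ for $u\in\mathcal U$.

Under $P_0$, let $I$ take each value $i\ge1$ with probability $\alpha_0$, and let the $x_u$ be independent fair bits, independent of $I$. Under $P_{i,u}$, change only the conditional mean of $x_u$ given $I=i$, to $(1+\rho)/2$. Under every law, let $Y$ be independent of $X$, with $Y+\delta\mathbf 1$ distributed as $H(u,X)$ is under $P_0$. This distribution is the same for all $u\in\mathcal U$.

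Take $h_0=0$ and $y_0=-\delta\mathbf 1$. Each of $\Psi_H,\Psi_Y$ is nonzero with probability at most $\sqrt{\alpha_0}$ and is bounded by $4B\le b\lambda(\sqrt{\alpha_0})^\theta$. Hence (A3) holds.

Under $P_0$ we have $\mathcal U\subseteq T^{-\delta}$, because $v^T\mathbf 1\ge\|v\|$ for $v\ge0$. Under $P_{i,u}$,

$$\mathrm{CVaR}_{\alpha_0}(H_i(u,X))=-\frac B2-\frac{5\delta}2,\qquad\mathrm{CVaR}_{\alpha_0}(Y_i)=-\frac B2-\delta,$$

so $u\notin T^\delta$. The event $\{\mathcal U\not\subseteq\widehat S\}$ therefore has probability at most $\beta$ under $P_0$, and at least $1-\beta$ under each of the $K:=m'|\mathcal U|$ alternatives.

The density of $P_{i,u}$ with respect to $P_0$ is $1+\rho1_{\{I=i\}}(2x_u-1)$. These perturbations are centered and mutually orthogonal, with second moment $\alpha_0\rho^2$. The average of the $K$ likelihood ratios for $N$ samples thus has second moment at most $1+e^{N\alpha_0\rho^2}/K$. By the Cauchy–Schwarz inequality,

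$$(1-\beta)^2\le\beta\big(1+e^{N\alpha_0\rho^2}/K\big).$$

Since $\beta\le1/4$, we obtain $N\alpha_0\rho^2\ge n/8+\log m'+\log(1/(4\beta))$. This implies (4.1). □

The bounds (3.6) and (4.1) agree up to a universal factor when $m\ge\alpha_0^{-1/2}$, for every $\theta$. They also agree for every $m$ when $\log(1/\alpha_0)\le n+\log(1/\beta)$.

The same example shows that Corollary 3.1(1) is sharp on the ball for $\epsilon\le b/80$ and $\beta\le1/4$. Take $\alpha_0=1$, $\iota=\epsilon$, $\delta=2\epsilon$ and $0\in\mathcal A$. Then $\mathcal U\subseteq S^{-\epsilon}$ under $P_0$, while $g(u,0,\mathbf e_1)=2\epsilon$ under $P_{1,u}$, and the testing argument applies unchanged.

## 5 Conclusions

For Lipschitz outcome mappings and data with exponential moments, SAA approximates the dominance constraint at level $\alpha$ with the error (3.1), simultaneously over levels, weights and decisions. This strengthens the theorem of Hu et al. under its own assumptions. On the ball with sufficiently many criteria, the resulting sample size is optimal among all estimators. We have not optimized the constants, and we have not determined the exact dependence on $m$ outside the ranges given in Section 4. The scale $b$ is Euclidean and may itself grow when criteria are added.

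## A The Proof of Theorem 3.1

The proof rests on three lemmas and on two published facts.

**(F1)** There are sets $Z_l\subseteq Z$, $l\ge0$, with $|Z_l|\le2^{2^l}$ and $\sum_l2^{l/2}\operatorname{dist}(z,Z_l)\le CD\sqrt\kappa$ for all $z\in Z$. This is the majorizing measure theorem (Talagrand, 2014, Section 2.4).

**(F2)** For any seminorm $|\cdot|$ on a Euclidean space there are sets $\mathcal N_l$, $l\ge0$, with at most $2^{2^l}$ points, such that

$$\sum_l2^l\min_{y\in\mathcal N_l}|x-y|^2\le C(E|\gamma|)^2\qquad\text{whenever }\|x\|\le1.$$

This is Talagrand's theorem on 2-convex balls (Talagrand, 2014, Section 4.1), combined with the dual Sudakov inequality of Pajor and Tomczak-Jaegermann (1986). Guédon and Rudelson (2007) use convexity and dual Sudakov estimates in a similar way for empirical moments.

Throughout, $\xi=(\xi_1,\dots,\xi_N)$ is a vector of independent symmetric signs. The first lemma is the usual chaining argument, with subspaces in place of points.

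**Lemma A.1** *Let $l_0\ge0$ be an integer and $M\ge1$. For $l\ge l_0$, let $\mathcal V_l\subseteq\mathbb R^N$ be a union of at most $\exp(M2^l)$ subspaces of dimension at most $M2^l$. With probability at least $1-\exp(-2^{l_0})$, every $x\in\mathbb R^N$ satisfies*

$$|\xi^Tx|\le C\sqrt M\Big(2^{l_0/2}\|x\|+\sum_{l\ge l_0}2^{l/2}\operatorname{dist}(x,\mathcal V_l)\Big).$$

**Proof:** By Hoeffding's inequality on a $1/2$-net of the sphere, the projection of $\xi$ on an $r$-dimensional subspace has norm at most $2\sqrt{2(r\log5+s)}$ with probability at least $1-e^{-s}$. Set $\mathcal V_{l_0-1}:=\{0\}$. Apply this bound, with $s=(2M+2)2^l$, to every sum of a subspace from $\mathcal V_l$ and one from $\mathcal V_{l-1}$. The total failure probability is at most $\sum_{l\ge l_0}\exp(-2^{l+1})\le\exp(-2^{l_0})$.

Let $x_l$ be a point of $\mathcal V_l$ nearest to $x$. Outside the failure event, $|\xi^T(x_l-x_{l-1})|\le C\sqrt M\,2^{l/2}\|x_l-x_{l-1}\|$. If the series in the statement converges, then $x_l\to x$, and summing over $l$ proves the claim. □

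Fix an integer $1\le k\le N$. For $r\ge2$ and a sequence $e=(e_l)_{l\in\mathbb Z}$ in $\mathbb R^N$, define

$$[e]_r:=k^{-1/r}\Big(\sum_l\big(2^{l/2}\|e_l\|_r\big)^{q(r)}\Big)^{1/q(r)},\qquad\frac1{q(r)}=\frac12+\frac1r.$$

Since $q(r)\ge1$, this is a norm. Replacing $e_l$ by $e_{l-j}$ multiplies it by $2^{j/2}$.

**Lemma A.2** *Let $p=2^{l_0}\ge\max\{2,\log_2(N/k)\}$ with $l_0$ an integer, and let $A$ be a matrix with $N$ rows $a_j$ of norm at most one. There are maps $y_l$, $l\in\mathbb Z$, from the unit ball to $\mathbb R^N$ such that:*

*(1) $y_l=0$ for $l<l_0$, and $y_l$ takes at most $\exp(C2^l)$ values;*

*(2) for each $u$ in the ball, $Au-y_l(u)=e'_l+e''_l$ with $[e']_2+[e'']_p\le C\sqrt p$.*

**Proof:** Order a basis of right singular vectors of $A$ by decreasing singular value. For $i\ge0$, let $E_i$ be spanned by those with index in $[2^i,2^{i+1})$, and let $\tau_i$ be the operator norm of $A$ on $E_i$. Then $\sum_i2^i\tau_i^2\le2N$.

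Let $u^i$ be the projection of $u$ on $E_i$. Round $\|u^i\|$ up to a positive multiple $\omega_i$ of $2^{-i}$, so that $\sum_i\omega_i^2\le5$.

For $s\ge0$, let $P_s$ project on the sum of the $E_i$ with $(s-1)p\le i<(s+2)p$. Round $\|P_su\|$ up to a positive multiple $\chi_s$ of $2^{-s}$, and put $N_s:=\sum_j\|P_sa_j\|^2$. Each $i$ occurs for at most three values of $s$. Hence

$$\sum_s\chi_s^2\le9,\qquad\sum_sN_s\le3N.$$

For $l\ge l_0$, put $s=\lfloor l/p\rfloor$. We approximate $u-P_su$ and $P_su$ separately, and let $y_l(u)$ be the image under $A$ of the sum of the two approximations.

*The part $u-P_su$.* If $i\ge(s+2)p$, replace $u^i$ by zero. If $i<(s-1)p$, replace it by a point within $2^{i-l}\omega_i$, taken from a net of the ball of radius $\omega_i$ in $E_i$. The net needs at most $(3\cdot2^{l-i})^{2^i}$ points. Counting also the choices of $\omega_i$, the logarithm of the number of possible results is at most $\sum_{i\le l}(i+2^i(l-i+2))\le C2^l$.

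Let $e'_l$ be the image of this error under $A$. Every block involved has $|i-l|>p$, so

$$\sum_{l\ge l_0}2^{l/2}\|e'_l\|\le\sum_i2^{i/2}\tau_i\omega_i\sum_{l:\,|l-i|>p}2^{-|l-i|/2}\le C2^{-p/2}\sqrt N\le C\sqrt k.$$

*The part $P_su$.* Since $\|P_sa_j\|\le1$ and $p\ge2$,

$$E\|AP_s\gamma\|_p\le\sqrt p\Big(\sum_j\|P_sa_j\|^p\Big)^{1/p}\le\sqrt p\,N_s^{1/p}.$$

Apply (F2) to the seminorm $\|A\,\cdot\|_p$ on the range of $P_s$, and replace $P_su$ by a nearest point of $\chi_s\mathcal N_l$. There are at most $2^s2^{2^l}$ possible results. The images $e''_l$ of these errors satisfy

$$\Big(\sum_{l\ge l_0:\ \lfloor l/p\rfloor=s}2^l\|e''_l\|_p^2\Big)^{1/2}\le C\sqrt p\,\chi_sN_s^{1/p}.$$

This sum has at most $p$ terms, so passing from the exponent $2$ to $q(p)$ costs a factor of at most $p^{1/p}\le2$. By Hölder's inequality, the $q(p)$-norm of $(\chi_sN_s^{1/p})_s$ is at most $3(3N)^{1/p}$. Since $(N/k)^{1/p}\le2$, the indices $l\ge l_0$ contribute at most $C\sqrt p$ to $[e'']_p$.

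For $l<l_0$, take $e'_l=0$ and $e''_l=Au$. These indices contribute at most $(N/k)^{1/p}\sum_{l<l_0}2^{l/2}\le C\sqrt p$. □

**Lemma A.3** *Let $a_1,\dots,a_N$ map $Z$ into the unit ball of a Euclidean space, with $\|a_j(z)-a_j(z')\|\le\|z-z'\|/D$. Let $1\le k\le N$ and $p\ge\lambda(k/N)$. With probability at least $1-e^{-p}$,*

$$\Big|\sum_{j=1}^N\xi_j\big(a_j(z)^Tu\big)_+\Big|\le C\sqrt{k(\kappa+p)}$$

*for all $z\in Z$ and $\|u\|\le1$ such that at most $k$ of the numbers $a_j(z)^Tu$ are positive.*

**Proof:** Rescale so that $D=1$. Increasing $p$ by a factor of at most four, assume that $p=2^{l_0}$ satisfies the hypothesis of Lemma A.2. Put $\Gamma:=\sqrt{\kappa+p}$, and let $A(z)$ have rows $a_j(z)$.

Fix an admissible pair $(z,u)$, and write $w:=A(z)u$ and $I:=\{j:w_j>0\}$. Let $z_l$ be a point of the set $Z_l$ in (F1) nearest to $z$, and put $d_l:=\|z-z_l\|$. Thus $\sum_l2^{l/2}d_l\le C\sqrt\kappa$.

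Call an object *$l$-simple* if it takes at most $\exp(C2^l)$ values as $(z,u)$ varies. A list containing a bounded number of $i$-simple objects for each $i\le l$ is $l$-simple. We construct $l$-simple subspaces close to $w_+$. Sums over $l$ below start at $l_0$.

*Step 1: approximating $w$.* Write $A(z)=\sum_{i\ge l_0}A^{(i)}$, where $A^{(l_0)}=A(z_{l_0})$ and $A^{(i)}=A(z_i)-A(z_{i-1})$ for $i>l_0$. The largest row norms $\rho_i$ of these matrices satisfy $\rho_{l_0}\le1$ and $\rho_i\le d_i+d_{i-1}$ for $i>l_0$. For each possible nonzero matrix $A^{(i)}$, fix maps $y^{(i)}_l$ by applying Lemma A.2 to $A^{(i)}/\rho_i$. Set

$$y_l:=\sum_{i\ge l_0}\rho_i\,y^{(i)}_{l-(i-l_0)}(u).$$

Only the terms with $i\le l$ can be nonzero, and $\sum_{i=l_0}^l(2^i+2^{l-i+l_0})\le2^{l+2}$. Hence $y_l$ is $l$-simple. By the triangle inequality and the shift rule, $w-y_l=e'_l+e''_l$ with

$$[e']_2+[e'']_p\le C\sqrt p\sum_{i\ge l_0}2^{(i-l_0)/2}\rho_i=C\sum_{i\ge l_0}2^{i/2}\rho_i\le C\Gamma.$$

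*Step 2: choosing margins.* We claim that there are $l$-simple numbers $h_l>0$ such that

$$h_{l+1}\le2^{-1/4}h_l,\qquad\sum_l2^lh_l^2\le C\Gamma^2,\qquad\sum_l\Big(\frac{\|e'_l\|_2^2}{h_l^2}+\frac{\|e''_l\|_p^p}{h_l^p}\Big)\le2k.\tag{A.1}$$

For $(e,r)=(e',2)$ or $(e'',p)$, put

$$c_l:=k^{-1/r}2^{l/2}\|e_l\|_r,\qquad\mu_l:=[e]_r\big(c_l/[e]_r\big)^{q(r)/2},$$

with $\mu_l=0$ when $c_l=0$. Then $\sum_l\mu_l^2\le[e]_r^2$. Since $r(1-q(r)/2)=q(r)$, we also have $\sum_{l:\,c_l>0}(c_l/\mu_l)^r\le1$.

Let $\nu_l$ be the maximum of $\Gamma2^{-l}$ and the two numbers $\mu_l$, rounded up to the form $\Gamma2^{j/4}$ with $j\in\mathbb Z$. Define

$$h_l:=2^{-l/2}\max_{i\ge l}2^{-(i-l)/4}\nu_i.$$

The first property in (A.1) is immediate. The second follows from $\sum_l\nu_l^2\le C\Gamma^2$, and the third from $2^{l/2}h_l\ge\mu_l$. Finally, $2^{l/2}h_l/\Gamma$ is a power of $2^{1/4}$ in $[2^{-l},C]$, so $h_l$ is $l$-simple.

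*Step 3: approximating the support.* The set $I_l:=\{j:y_{l,j}>2h_l\}$ is $l$-simple. Let $J_l:=\{j:|w_j-y_{l,j}|>2h_l\}$. For $j\in J_l$, one of $|e'_{l,j}|$ and $|e''_{l,j}|$ is at least $|w_j-y_{l,j}|/2>h_l$. Since $p\ge2$, (A.1) gives

$$\sum_l|J_l|\le\sum_l\sum_{j\in J_l}\Big(\frac{w_j-y_{l,j}}{2h_l}\Big)^2\le2k.\tag{A.2}$$

We have $I_l\setminus I\subseteq J_l$. Therefore $K:=I\cup\bigcup_lI_l$ has at most $3k$ elements.

Let $j$ lie in the symmetric difference $I\triangle I_l$. Then either $0<w_j\le4h_l$, or $j\in J_l$ and $|w_j|\le2|w_j-y_{l,j}|$. By (A.2) and the geometric decay of $h_l$,

$$\sum_l\frac{\|w1_{I\triangle I_l}\|^2}{h_l^2}\le32k+\sum_{j\in I}\ \sum_{l:\,4h_l\ge w_j}\frac{w_j^2}{h_l^2}\le Ck.$$

The Cauchy–Schwarz inequality and (A.1) now give

$$\sum_l2^{l/2}\|w1_{I\triangle I_l}\|\le C\Gamma\sqrt k.\tag{A.3}$$

*Step 4: the values on the support.* We remove leading singular directions as rows are revealed, and charge them to a single Frobenius norm. This bookkeeping is in the spirit of Liberty (2013).

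Let $A_J(z)$ be $A(z)$ with the rows outside $J$ set to zero. Put $K_l:=I_{l_0}\cup\dots\cup I_l$ and $M_l:=A_{K_l}(z_l)$. Recursively, restrict $M_l$ to the orthogonal complement of $U_{l_0}+\dots+U_{l-1}$, and let $U_l$ be spanned by $2^l$ leading right singular vectors of that restriction. If the complement has smaller dimension, let $U_l$ be all of it. Ties are broken by a fixed rule. The orthogonal projections $Q_l$ on these mutually orthogonal spaces sum to the identity.

The choice of $U_l$ gives $\|M_lQ_{l+1}u\|\le2^{-l/2}\|M_lQ_l\|_F\|Q_{l+1}u\|$. Also $\|M_l-A_{K_l}(z)\|_F\le\sqrt{3k}\,d_l$. Hence

$$\zeta_l:=2^{l/2}\|A_{K_l}(z)Q_{l+1}u\|\le\|A_K(z)Q_l\|_F\|Q_{l+1}u\|+2\sqrt{3k}\,2^{l/2}d_l.$$

By orthogonality and the Cauchy–Schwarz inequality,

$$\sum_l\zeta_l\le\|A_K(z)\|_F\|u\|+C\sqrt{k\kappa}\le C\Gamma\sqrt k.\tag{A.4}$$

The subspace $V_l:=A_{I_l}(z_l)(U_{l_0}+\dots+U_l)$ has dimension at most $2^{l+1}$. It is determined by $(z_i,I_i)_{i\le l}$, so it is $l$-simple. Compare $w_+=w1_I$ first with $w1_{I_l}=A_{I_l}(z)u$, and then with $A_{I_l}(z_l)\sum_{i\le l}Q_iu\in V_l$. Since $I_l\subseteq K_i$ for $i\ge l$,

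$$\operatorname{dist}(w_+,V_l)\le\|w1_{I\triangle I_l}\|+\sum_{i\ge l}2^{-i/2}\zeta_i+\sqrt{3k}\,d_l.$$

By (A.3) and (A.4), $\sum_l2^{l/2}\operatorname{dist}(w_+,V_l)\le C\Gamma\sqrt k$. Moreover $\|w_+\|\le\sqrt k$. Lemma A.1, with $\mathcal V_l$ the union of all possible $V_l$, completes the proof. □

**Proof of Theorem 3.1:** It suffices to bound the first term of (3.2) with failure probability $e^{-t}/4$. The second term is the special case of a mapping that is constant in $z$, and (3.3) follows from Proposition 2.1(2). By translation and homogeneity, assume $h_0=0$, $b=1$ and $\|v\|\le1$. The Lorenz functions are continuous in $(z,v,\alpha)$, so the suprema below are measurable.

Write $\Psi=\Psi_H$ and

$$R(\alpha):=\lambda(\alpha)^\theta\sqrt{\alpha(\kappa+\lambda(\alpha)+t)/N}.$$

For $\alpha\le\alpha'$ we have $\lambda(\alpha')\le\lambda(\alpha)\le\lambda(\alpha')\lambda(\alpha/\alpha')$. Consequently

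$$R(\alpha)\le C(\alpha/\alpha')^{1/4}R(\alpha'),\qquad R(\alpha')\le(\alpha'/\alpha)^{1/2}R(\alpha).\tag{A.5}$$

Following Vapnik and Chervonenkis (1971), we introduce a second, independent sample $\widetilde X^1,\dots,\widetilde X^N$.

*Step 1: the sizes of the observations.* Put $\Psi_j:=\max\{\Psi(X^j),\Psi(\widetilde X^j)\}$. We claim that, with probability at least $1-e^{-t}/16$,

$$\text{the mean of the }k\text{ largest }\Psi_j\text{ is at most }16\lambda(k/N)^\theta\quad\text{for all integers }k\in[t,N].\tag{A.6}$$

This is clear for $\theta=0$. For $\theta>0$, (A3) gives $E\exp(\Psi_j^{1/\theta}/2)\le4\sqrt e\le e^2$. There are at most $e^{k\lambda(k/N)}$ index sets of size $k$. By Markov's inequality, the probability that $\sum\Psi_j^{1/\theta}>16k\lambda(k/N)$ on one of them is at most $e^{-5k}$. Summing over $k\ge t$ and using the concavity of $x^\theta$ proves the claim.

*Step 2: signed sums.* Condition on two samples satisfying (A.6), and rank the pairs by decreasing $\Psi_j$. Put $k_s:=\min\{N,2^s\lceil t\rceil\}$ for $s=0,1,\dots$, stopping at the first value equal to $N$. Put $B_s:=16\lambda(k_s/N)^\theta$. Every pair of rank greater than $k_s$ has $\Psi_j\le B_s$.

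Write $W_j=v^TH(z,X^j)$ and $\widetilde W_j=v^TH(z,\widetilde X^j)$, and consider

$$\Sigma(z,v,\eta):=\sum_{j=1}^N\xi_j\big[(\eta-W_j)_+-(\eta-\widetilde W_j)_+\big].$$

For each $s$, let $J$ be either the set of pairs with rank in $(k_s,k_{s+1}]$ or the set with rank in $(k_s,N]$. Both sets are taken to be empty when $k_s=N$. Clipping $\eta$ to $[-B_s,B_s]$ leaves the terms of $\Sigma$ indexed by $J$ unchanged, and it creates no new nonzero positive parts.

Apply Lemma A.3 with

$$a_j(z)=\frac{1_{\{j\in J\}}}{\sqrt2}\Big(1,-\frac{H(z,X^j)}{B_s}\Big),\qquad u=\frac1{\sqrt2}\Big(\frac\eta{B_s},v\Big),$$

and with $k=k_s$ and $p=\lambda(k_s/N)+t+5$. Do the same for the second sample. The total failure probability is at most $4e^{-t-6}\sum_sk_s/N\le e^{-t}/16$. Outside that event, the part of $\Sigma$ indexed by $J$ is at most $CNR(k_s/N)$ in absolute value, whenever each sample has at most $k_s$ values below $\eta$ within $J$.

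Suppose now that each whole sample has at most $k_i$ values below $\eta$. Split the ranks into $[1,k_0]$, the ranges $(k_s,k_{s+1}]$ for $s<i$, and $(k_i,N]$. The first range contributes at most $2k_0B_0\le CNR(k_0/N)$, since $k_0\le2t$. Each middle range has at most $k_s$ elements, so the preceding bound applies to it. That bound also applies to the last range. By (A.5),

$$|\Sigma(z,v,\eta)|\le CN\sum_{s\le i}R(k_s/N)\le CNR(k_i/N).\tag{A.7}$$

*Step 3: passing to levels.* Let $F(\eta)$ be the fraction of the $2N$ pooled values that lie below $\eta$. Fix $\alpha$, and put $a:=\max\{\bar\alpha,F(\eta)\}$. Let $i$ be the least index with $k_i\ge\min\{N,2Na\}$. Then (A.7) applies, and $Na\le k_i\le4Na$. By (A.5),

$$\frac{|\Sigma(z,v,\eta)|}{2N}\le\frac{CR(\bar\alpha)}{\sqrt{\bar\alpha}}\sqrt{\max\{\bar\alpha,F(\eta)\}}\qquad\text{for all }\eta.$$

Exchange $X^j$ and $\widetilde X^j$ whenever $\xi_j=-1$. The function $\phi$ of each resulting sample differs from that of the pooled sample by $\pm\Sigma/(2N)$. Proposition 2.2 shows that both Lorenz functions are within $CR(\bar\alpha)$ of the pooled one at $\alpha$.

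The exchanges preserve the joint law of the two samples. Let $\widetilde L_N$ be the Lorenz function of the second sample. We conclude that, with probability at least $1-e^{-t}/8$,

$$|(L_N-\widetilde L_N)(\alpha;v^TH(z,X))|\le C_1R(\bar\alpha)\qquad\text{for all }z,v,\alpha,\tag{A.8}$$

where $C_1$ is universal.

*Step 4: removing the second sample.* Fix $(z,v,\alpha)$. Let $F_0$ be the distribution function of $v^TH(z,X)$, and let $\widetilde F_N$ be its empirical version from the second sample. Then

$$\widetilde L_N(\alpha)-L(\alpha)=\int_{\mathbb R}\big[\min\{\alpha,F_0(x)\}-\min\{\alpha,\widetilde F_N(x)\}\big]\,dx.$$

The expected absolute value of the integrand is at most $\sqrt{F_0(x)(1-F_0(x))/N}$. If $F_0(x)>\alpha$, it equals $E(\alpha-\widetilde F_N(x))_+$. This quantity decreases in the binomial parameter and is therefore at most $\sqrt{\alpha/N}$. Hence

$$E|\widetilde L_N(\alpha)-L(\alpha)|\le\frac2{\sqrt N}\int_0^\infty\sqrt{\min\{\bar\alpha,P(\Psi>x)\}}\,dx.$$

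For $x\ge0$ we have $(\lambda(\bar\alpha)+x)^\theta\le\lambda(\bar\alpha)^\theta+x$. Thus (A3) gives $P(\Psi>\lambda(\bar\alpha)^\theta+x)\le\bar\alpha e^{-x}$, and

$$E|\widetilde L_N(\alpha)-L(\alpha)|\le2\sqrt{\bar\alpha/N}\,\big(\lambda(\bar\alpha)^\theta+2\big)\le6R(\bar\alpha).$$

Suppose the first sample has $|L_N-L|>(C_1+12)R(\bar\alpha)$ at some $(z,v,\alpha)$. Conditionally on that sample, Markov's inequality gives $|\widetilde L_N-L|\le12R(\bar\alpha)$ at the same point with probability at least $1/2$. In that case (A.8) fails. The probability of such a first sample is therefore at most $e^{-t}/4$, and the theorem holds with $C_0=2(C_1+12)$. □
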